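# EVENT-DRIVEN ZGS CONSENSUS AT THE INFORMATION-GAIN RATE FOR DISTRIBUTED BAYESIAN OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In distributed Bayesian optimization (DBO), agents must agree on the weights of a random-feature surrogate after each batch of evaluations. The convergence theorem for the event-driven zero-gradient-sum (ZGS) algorithm ZGS-ED-DLCB permits this agreement to cost order $t$ communication steps at iteration $t$. Accelerated solvers lower the exponent, but their guarantees remain polynomial in $t$. We give an event-driven ZGS algorithm, using only vector messages, whose contraction factor is set by the recent *rate of information gain*. Its cost is polylogarithmic in the horizon at every iteration, even for heterogeneous and adaptively chosen data. On a network of diameter $D$, with $K$ communication steps, $B$ broadcasts per agent and gain rate $\nu$, the error decays as $(\nu/B)^{\Omega(\min\{B,K/D\})}$ once $B$ exceeds a polylogarithmic threshold. A lower bound for arbitrary finite-precision protocols shows that the exponent is optimal up to a constant.

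## 1 INTRODUCTION

DBO alternates between two stages. Agents first fit a common surrogate by talking to their neighbors, and then use it to choose new evaluations. With random Fourier features (RFF), Stage 1 is a ridge regression whose data grow with the iteration index $t$.

The source paper (Anonymous) solves Stage 1 by an event-driven ZGS recursion, building on Lu & Tang (2012) and Chen & Ren (2016). Its Theorem 1 bounds the squared error after $k$ sub-iterations by a geometric term and a term caused by the trigger. With its recommended gain and the constants of its App. G, the geometric factor is
$$1-\frac{5}{16\chi\kappa_t}.$$
Here $\chi$ is the condition number of the graph Laplacian, and $\kappa_t$ is the largest eigenvalue of a local Hessian. When evaluations cluster, $\kappa_t$ grows linearly in $t$.

Dual acceleration replaces $\chi\kappa_t$ by its square root, which is optimal for black-box methods on an isolated problem (Scaman et al., 2017). Liu et al. (2021) add lazy communication to that method. Spectrum-adaptive solvers (Axelsson & Lindskog, 1986; Liu et al., 2023) and sketched preconditioners (Pilanci & Wainwright, 2016; Frangella et al., 2023) can be faster, but their worst-case bounds are still polynomial in $t$. Conditioning can also be avoided by exchanging covariance matrices (Wang et al., 2020; Qiu et al., 2026), at a cost quadratic in the number of features.

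We use the fact that curvature arrives gradually. Agents exchange a few random vectors at each iteration, on a schedule that revisits older data at longer and longer time scales. Our contributions are as follows:

- **A contraction factor set by information gain (Theorem 1).** It holds simultaneously at all iterations, with no similarity assumption on the agents' data.
- **An exponential improvement in the dependence on the horizon (Corollary 1).** This holds even with Laplacian gossip alone. If the information gain is polynomially sublinear, inverse-polynomial accuracy takes $O(D+\mathrm{polylog})$ sub-iterations on average over a spanning tree.
- **The optimal superlinear exponent (Corollary 2 and Theorem 2).** The upper and lower bounds account for sub-iterations and triggers jointly.

Several ingredients are borrowed. The consensus phase is a preconditioned form of gradient tracking (Nedić et al., 2017) with repeated mixing (Li et al., 2020). The dyadic schedule adapts Bentley & Saxe (1980) and Overmars & van Leeuwen (1981). The closest precedent for the curvature phase is online row sampling (Cohen et al., 2016), which keeps a spectral approximation of preassigned accuracy using a log-determinant number of raw rows. Our schedule fixes the traffic per iteration, and its accuracy improves as the gain rate falls. The lower bound follows the pointer-chasing method of Nisan & Wigderson (1993). Langberg et al. (2019) used entropy for matrix chains over $\mathbb F_2$ in a different communication model.

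## 2 PRELIMINARIES AND BACKGROUND

### 2.1 STAGE 1 OF DBO

**Problem Formulation.** There are $N\ge2$ agents. At step $t\le T$, agent $i$ holds labels $Y_t^i$ and a feature matrix $S_t^i$ with $n$ columns. The matrix $S_0^i$ is empty, and rows are only appended. New data may depend arbitrarily on everything that happened in earlier steps. The local objective is
$$g_t^i(W)=\tfrac12\|Y_t^i-S_t^iW\|^2+\tfrac12\|W\|^2 .$$
The regularizer is $1$, as in the source theorem. Other values reduce to this one by rescaling.

Let $W_t^*$ minimize $\sum_i g_t^i$, and let $W_t^i(0)$ minimize $g_t^i$. Put
$$H_t^i=I+S_t^{i\top}S_t^i,\qquad \bar H_t=\frac1N\sum_iH_t^i,\qquad \kappa_t=\max_i\|H_t^i\|,$$
$$V_t(0)=\frac12\sum_i\|W_t^i(0)-W_t^*\|_{H_t^i}^2 .$$

In the **standard regime**, each row has squared norm at most $2$, as RFF rows do, and each agent starts with $O(1)$ rows and gains one per step. Then $\kappa_t=O(t)$.

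### 2.2 RATE OF INFORMATION GAIN

Define
$$\Gamma_t=\log\det\bar H_t,\qquad \nu_t=\max_{0\le s<t}\frac{\Gamma_t-\Gamma_s}{t-s}. \tag{1}$$
The quantity $\Gamma_t/2$ is the information gain (Srinivas et al., 2012) of the pooled RFF model with noise variance $N$. Thus $\nu_t$ measures the largest average gain over a window ending at $t$. The algorithm never computes it.

## 3 EVENT-DRIVEN ZGS WITH DYADIC CURVATURE (ZGS-ED-DC)

### 3.1 NETWORK AVERAGING

**Connectivity Assumptions.** As in the source, the graph is fixed, undirected and connected, and the agents know its Laplacian $\mathcal L$. Write $D$ for the diameter and $\chi=\lambda_{\max}(\mathcal L)/\lambda_2(\mathcal L)$. In one *sub-iteration*, each agent may broadcast one vector of $\mathbb R^n$ to its neighbors. Every broadcast counts as a *trigger*.

Let $J=\mathbf 1\mathbf 1^\top/N$. We use a symmetric matrix $M$ with $M\mathbf 1=\mathbf 1$ and $\|M-J\|\le\omega\le1$, implemented in either of two standard ways.

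- **Gossip.** $M$ is a Chebyshev polynomial in $\mathcal L$. One application costs $O(\sqrt\chi\log(2/\omega))$ sub-iterations.
- **Tree.** Partial sums travel up a breadth-first tree and totals travel down, so $\omega=0$. With pipelining, $q$ simultaneous averages cost at most $2(D+q)$ sub-iterations and $2q$ triggers per agent.

### 3.2 EVENT-DRIVEN MECHANISM

We keep the source's trigger rule, with parameters $\alpha\ge0$ and $0<\beta<1$. For a communicated variable $v^i$, let $\hat v^i$ be its last released value, initially zero. In round $r$, agent $i$ resets $\hat v^i\leftarrow v^i$ exactly when
$$\|\hat v^i-v^i\|^2>\alpha\beta^r. \tag{2}$$
On the tree, a partial sum that has not changed need not be sent again.

### 3.3 ALGORITHM DESCRIPTION

Fix an integer $b\ge1$ and a failure probability $\delta\in(0,1)$, and set $\Lambda=\log(4NT/\delta)$. Stage 1 of step $t$ has two phases.

**Phase 1: Update the curvature estimate.** A *dyadic block* is a set $Q=\{s+1,\dots,e\}$ whose length is a power of two dividing $s\ge0$. It is *active* at steps $e,\dots,e+|Q|-1$. It becomes *ready* after its exchanges in the last of these steps. At most one block of each length is active, so at most $2\Lambda$ blocks are active at once.

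Let $S_Q^i$ contain the rows that agent $i$ acquired during $Q$. For each active block, the agents repeat the following $b$ times, with fresh private standard Gaussian vectors $\xi^i$:
$$\zeta^i=S_Q^{i\top}\xi^i,\qquad \psi^i=\sqrt N\,(M\zeta)^i .$$
For a ready block, let $\hat A_Q^i$ be the average of its $b|Q|$ matrices $\psi^i\psi^{i\top}$.

Singletons are ready immediately, so the maximal ready blocks form a partition $\mathcal P_t$ of $\{1,\dots,t\}$. Agent $i$ sets
$$P_t^i=I+\sum_{Q\in\mathcal P_t}\hat A_Q^i. \tag{3}$$

**Phase 2: Reach consensus.** Drop the index $t$, and let $H$ and $P$ be block diagonal with blocks $H^i$ and $P^i$. Start from $x(0)=W(0)$. In round $r=1,2,\dots$, compute
$$\begin{aligned}
u&=x(r-1)-P^{-1}H\big(x(r-1)-W(r-1)\big), & x(r)&=u-(I-M)\hat u,\\
v&=H\big(W(r-1)-x(r)\big), & W(r)&=W(r-1)-H^{-1}(I-M)\hat v,
\end{aligned} \tag{4}$$
where $\hat u$ and $\hat v$ follow (2).

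On the tree, Phase 1 and $r\ge1$ rounds together use at most
$$4b\Lambda+10Dr\ \text{ sub-iterations},\qquad 4b\Lambda+4r\ \text{ triggers per agent}. \tag{5}$$

**Lemma 1.** The ZGS identity $\sum_i\nabla g_t^i(W_t^i(r))=0$ holds for every $r\ge0$. (See App. B.)

## 4 THEORETICAL RESULTS

### 4.1 CONVERGENCE ANALYSIS OF ZGS-ED-DC

The next two lemmas treat the two phases. Their proofs are in Apps. C and D.

**Lemma 2.** Suppose $N\omega\le1$. With probability at least $1-\delta$, for all $t\le T$, all agents $i$ and all $x\in\mathbb R^n$,
$$\big|\|x\|_{P_t^i}-\|x\|_{\bar H_t}\big|\le\eta_t\|x\|_{\bar H_t}, \tag{6}$$
where $\eta_t=C_1\Lambda\sqrt{\nu_t/b}+N\omega$.

**Lemma 3.** Fix $t$ and $\theta\in[\beta,1]$. Suppose that $160\kappa_t^{3/2}\omega\le\theta$ and that (6) holds with some $\eta_t\le\sqrt\theta/16$. Then, for every $r\ge1$,
$$\sum_i\|W_t^*-W_t^i(r)\|^2\le5400\,\kappa_t^4\,\big(V_t(0)+N\alpha\big)\,\theta^{r-1}.$$

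Together they give the main result.

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Define
$$\theta_t=\beta+C_0\left(\frac{\nu_t\Lambda^2}{b}+N\kappa_t^2\omega\right).$$
With probability at least $1-\delta$, at every step $t\le T$ with $\theta_t\le1$, and for every $r\ge1$,
$$\boxed{\ \sum_{i=1}^N\|W_t^*-W_t^i(r)\|^2\le5400\,\kappa_t^4\,\big(V_t(0)+N\alpha\big)\,\theta_t^{\,r-1}.\ } \tag{7}$$

*Proof.* Take $C_0=512\max\{1,C_1^2\}$. If $\theta_t\le1$, then $N\omega\le1$ and $160\kappa_t^{3/2}\omega\le\theta_t$. Moreover,
$$256\eta_t^2\le512\big(C_1^2\Lambda^2\nu_t/b+N\omega\big)\le\theta_t .$$
Apply Lemma 3 on the event of Lemma 2. ∎

The term containing $\omega$ vanishes on the tree, and gossip makes it negligible at logarithmic cost. Hence $\kappa_t$ affects the communication cost only through its logarithm. It remains to control $\nu_t$.

**Lemma 4.** In the standard regime, $\nu_t=O(1)$ for all $t$. For any data and any $\lambda>0$, at most $\Gamma_T/\lambda$ steps $t\le T$ have $\nu_t>\lambda$.

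Call a step *$\varepsilon$-solved* once the left side of (7) is at most $\varepsilon(V_t(0)+N\alpha)$.

**Corollary 1.** Assume the standard regime. Let $T\ge2$, $0<\varepsilon<1$ and $L=\log(T/\varepsilon)$. There is a data-independent choice of $b,\beta,\omega$ for which the following hold with probability at least $1-\delta$.

(a) On the tree, every step is $\varepsilon$-solved with $O(\Lambda^3+DL)$ sub-iterations and $O(\Lambda^3+L)$ triggers per agent. With gossip, $O(\sqrt\chi\,\Lambda(\Lambda^3+L))$ sub-iterations suffice.

(b) If $\Gamma_T\le T^{1-a}$ for some $a\in(0,1]$, then $L$ can be replaced by $L/(a\log T)$ at all but $T^{1-a/2}$ steps. The improved bounds also hold for the average cost of $\varepsilon$-solving all $T$ steps.

For fixed $a$ and $\varepsilon=T^{-O(1)}$, the average cost on the tree is therefore $O(D+\Lambda^3)$.

**Corollary 2.** Let $\nu>0$, and let the budgets $K,B$ satisfy
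$$K\ge40D,\qquad 20\Lambda\le B\le K,\qquad B/\nu\ge C\Lambda^6 .$$
On the tree, the algorithm can be run with at most $K$ sub-iterations and $B$ triggers per agent in each step, so that the following holds with probability at least $1-\delta$. At every step with $\nu_t\le\nu$, the outputs satisfy
$$\sum_i\|W_t^*-W_t^i\|^2\le5400\,\kappa_t^4\big(V_t(0)+N\alpha\big)\left(\frac\nu B\right)^{\min\{B,K/D\}/120}. \tag{8}$$

In the standard regime, taking $B=K$ gives the superlinear decay $K^{-\Omega(K/D)}$. App. E proves Lemma 4 and both corollaries.

**Remark 1: Stopping.** On the tree with $\alpha=0$, all agents hold the same vector $d=H^i(x^i(r)-W^i(r))$ after each round. The number $4N\|d\|^2$ lies between the two sides of (7); see App. D. The agents can therefore certify an accuracy and stop together without knowing $\nu_t$.

### 4.2 OPTIMALITY OF THE EXPONENT

A lower bound must limit precision, because one real number can encode an entire dataset. Apart from message length, we place no restriction on encoding, local computation or shared randomness.

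**Theorem 2.** Let $K\ge D\ge3$, $B\ge1$, $t\ge1$ and $w\ge\log_2(K+1)$ be integers, and let $0<\nu\le1$. There exist a network of diameter $D$, an RFF map and a distribution over data such that:

- $n$ and $N/D$ are at most polynomial in $Bw$;
- each agent receives one sample per step, with label in $[-1,1]$;
- $\nu_t\le\nu$ and $\kappa_t\le3$.

On this distribution, any randomized protocol that uses at step $t$ at most $K$ sub-iterations and at most $B$ broadcasts per agent, each of $nw$ bits, has
$$\sum_i\|W_t^*-W_t^i\|^2\ge\big(V_t(0)+N\big)\left(\frac{\nu}{2Bw}\right)^{C\min\{B,K/D\}} \tag{9}$$
with probability at least $1/2$. Communication before step $t$ may be unlimited.

The proof is in App. F.

**Remark 2: Matching precision.** Assume the standard regime, bounded labels and $\alpha=1$. App. G shows that (8) still holds, with probability at least $1-2\delta$, when each coordinate is sent with
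$$w=O\big(B\log(B/\nu)+\Lambda+\log n\big)$$
bits. Suppose also that $\nu\le1$ and that $\log(nK)$ is at most polynomial in $B/\nu$. Then (8) and (9) agree up to the constant in the exponent and the prefactor $O(\kappa_t^4)$.

## 5 COMPARISONS AND DISCUSSIONS

Table 1 compares worst-case guarantees at a step $t$ of order $T$ in the standard regime. The centralized solvers are given the same spanning tree as our algorithm. Our entries include all curvature traffic sent during the step.

Table 1: Sub-iterations needed for one step.

| Method | Guarantee |
|---|---|
| Source Theorem 1 | $O(\chi tL)$ |
| Dual acceleration (Scaman et al., 2017) | $O(\sqrt{\chi t}\,L)$ |
| Spectrum-adaptive solver (Liu et al., 2023), tree | $\tilde O(Dt^{1/3})$ |
| Nyström preconditioning (Frangella et al., 2023), tree | $O(\Gamma_t+DL)$; $\Gamma_t$ can be of order $t$ |
| Sending Hessians or all new samples, tree | $O(D+\min\{n,N\})$ |
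| **ZGS-ED-DC, gossip** | $O(\sqrt\chi\,\Lambda(\Lambda^3+L))$ |
| **ZGS-ED-DC, tree** | $O(\Lambda^3+DL)$ |

These bounds do not contradict Scaman et al. (2017), whose lower bound concerns a problem presented all at once.

**Role of the schedule.** Sketching each sample only on arrival already gives a preconditioner of bounded quality, but its early errors are never revisited. The dyadic schedule replaces old sketches by larger ones. This is what yields the window averages in (1) and the improvement in Corollary 1(b).

**Limitations.** Theorem 1 concerns a modified, randomized Stage 1, and its advantage is asymptotic. We report no experiments and claim no regret bound. Theorem 2 concerns a worst-case network of each diameter.

We also claim no privacy guarantee. For a block with one sample, $\zeta^i$ is a multiple of that sample's feature vector. On the tree only $\sum_i\zeta^i$ is used, so zero-sum masks can be added without changing any iterate.

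## 6 CONCLUSION

The communication cost of Stage 1 need not grow polynomially as a DBO run proceeds. With polylogarithmically many curvature messages per step, event-driven ZGS contracts at a rate set by recent information gain. Larger message budgets give a superlinear exponent that is optimal up to a constant. The smallest necessary curvature overhead remains open.

## A NOTATIONS

We write $\|x\|_A^2=x^\top Ax$. Unsubscripted norms are Euclidean or spectral. The letter $C$ denotes a sufficiently large absolute constant that may vary between occurrences.

For a stacked vector $v=(v^1,\dots,v^N)$, let $\bar v$ be the mean of its blocks and let $v_\perp^i=v^i-\bar v$. The matrix $M$ acts on stacked vectors as $M\otimes I_n$. Shannon entropy in bits is denoted by $\mathsf H$.

## B PROOF OF LEMMA 1

Every local gradient vanishes at $r=0$. In round $r$ their sum changes by
$$\sum_iH^i\big(W^i(r)-W^i(r-1)\big)=-\sum_i\big((I-M)\hat v\big)^i .$$
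This is zero because $\mathbf 1^\top M=\mathbf 1^\top$. ∎

## C PROOF OF LEMMA 2

**a. A deviation inequality.** We use the Gaussian case of Theorem 1.4 of Liaw et al. (2016). Let $G$ be an $m\times n$ standard Gaussian matrix, let $\mathcal T\subset\mathbb R^n$ be bounded, and let $u\ge0$. With probability at least $1-e^{-u^2}$,
$$\sup_{z\in\mathcal T}\big|\|Gz\|-\sqrt m\|z\|\big|\le C\Big(\mathbb E\sup_{z\in\mathcal T}\langle g,z\rangle+u\sup_{z\in\mathcal T}\|z\|\Big),\qquad g\sim\mathcal N(0,I).$$

Let $\hat\Sigma$ be the empirical second-moment matrix of $m$ independent $\mathcal N(0,\Sigma)$ vectors, and let $F\succ0$. Take $\mathcal T$ to be the image of the unit ball under $\Sigma^{1/2}F^{-1/2}$. Both the expected supremum and the radius are at most $\sqrt{\operatorname{tr}(F^{-1}\Sigma)}$. Hence, with probability at least $1-e^{-\Lambda}$,
$$\big|\|x\|_{\hat\Sigma}-\|x\|_\Sigma\big|\le C\sqrt{\Lambda\operatorname{tr}(F^{-1}\Sigma)/m}\;\|x\|_F\quad\text{for all }x. \tag{10}$$

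**b. One block.** Fix a block $Q=\{s+1,\dots,e\}$ that is ready by step $T$. Condition on the history up to the arrival of the data of step $e$. This fixes $\bar H_e$ and $A_Q=\bar H_e-\bar H_s$. The Gaussians used for $Q$ are drawn afterwards, so they remain independent standard Gaussians.

Applying $1-z\le-\log z$ to the eigenvalues of $\bar H_e^{-1}\bar H_s$ gives
$$\operatorname{tr}(\bar H_e^{-1}A_Q)\le\Gamma_e-\Gamma_s .$$

Split each sketch vector as
$$\psi^i=N^{-1/2}\sum_j\zeta^j+\sqrt N\sum_j(M-J)_{ij}\zeta^j .$$
The first term is $\mathcal N(0,A_Q)$. The second is a centered Gaussian with covariance at most $N^2\omega^2A_Q$.

Apply (10) to each term separately, with $F=\bar H_e$ and $m=b|Q|$. The triangle inequality and $N\omega\le1$ give
$$\big|\|x\|_{\hat A_Q^i}-\|x\|_{A_Q}\big|\le C\sqrt{\frac{\Lambda(\Gamma_e-\Gamma_s)}{b|Q|}}\;\|x\|_{\bar H_e}+N\omega\|x\|_{A_Q}. \tag{11}$$
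There are fewer than $2T$ blocks, with $N+1$ applications for each. The total failure probability is at most $2T(N+1)e^{-\Lambda}\le\delta$. Inequality (11) involves no data later than step $e$, so adaptivity of later data has no effect on it.

**c. The partition.** Let $Q=\{s+1,\dots,e\}\in\mathcal P_t$. Since $Q$ is ready, $s+2|Q|-1\le t$. Its dyadic parent ends no later than $s+2|Q|$ and is not ready, so $s+4|Q|-1>t$. Therefore
$$t+2-4|Q|\le s\le t+1-2|Q| .$$
This range contains at most two multiples of $|Q|$, so $|\mathcal P_t|\le4\Lambda$. It also gives
$$\Gamma_e-\Gamma_s\le\Gamma_t-\Gamma_s\le4|Q|\nu_t .$$

The numbers $\|x\|_{P_t^i}$ and $\|x\|_{\bar H_t}$ are the Euclidean norms of the lists
$$\big(\|x\|,(\|x\|_{\hat A_Q^i})_{Q\in\mathcal P_t}\big)\quad\text{and}\quad\big(\|x\|,(\|x\|_{A_Q})_{Q\in\mathcal P_t}\big).$$
By (11) and $\bar H_e\preceq\bar H_t$, the distance between these lists is at most
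$$\Big(C\sqrt{4\Lambda\cdot4\Lambda\nu_t/b}+N\omega\Big)\|x\|_{\bar H_t}.$$
This proves (6). ∎

## D PROOF OF LEMMA 3

Drop the index $t$ and put $\rho=\sqrt\theta/4$. By (6), the eigenvalues of $\bar H^{1/2}(P^i)^{-1}\bar H^{1/2}$ lie in $[(1+\eta)^{-2},(1-\eta)^{-2}]$. Since $\eta\le1/16$,
$$\|(I-(P^i)^{-1}\bar H)z\|_{\bar H}\le4\eta\|z\|_{\bar H}\le\rho\|z\|_{\bar H}. \tag{12}$$
We also have $P^i\succeq I$ and $I\preceq H^i\preceq\kappa I$.

**a. Error variables.** Let $d(r)=H(x(r)-W(r))$, and define
$$a_r=\sqrt N\|\bar x(r)-W^*\|_{\bar H},\qquad c_r=\kappa\|x_\perp(r)\|+\|d_\perp(r)\|,\qquad s_r=\rho a_r+2\sqrt\kappa\,c_r .$$
Lemma 1 and $\sum_i\nabla g^i(W^*)=0$ give $\bar d=\frac1N\sum_iH^i(x^i-W^*)$. It follows that
$$d^i(r)=\bar H(\bar x(r)-W^*)+f^i,\qquad\|f\|\le c_r,\qquad\|d(r)\|\le\sqrt\kappa\,a_r+c_r. \tag{13}$$

**b. One round.** Consider round $r+1$ and put $\epsilon=\sqrt{N\alpha\theta^{r+1}}$. The operation $z\mapsto z-(I-M)\hat z$ preserves the mean. By (2) and $\beta\le\theta$, its output has disagreement of norm at most $\omega\|z_\perp\|+2\epsilon$.

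From (4) and (13),
$$u^i-W^*=(I-(P^i)^{-1}\bar H)(\bar x(r)-W^*)+x_\perp^i(r)-(P^i)^{-1}f^i .$$
By (12), $\big(\sum_i\|u^i-W^*\|_{\bar H}^2\big)^{1/2}\le s_r$. Hence
$$a_{r+1}\le s_r,\qquad\|x_\perp(r+1)\|\le\omega s_r+2\epsilon. \tag{14}$$

Next, (4) gives
$$-v=d(r)+H\big(x(r+1)-x(r)\big),\qquad d(r+1)=-\big(v-(I-M)\hat v\big).$$
Using (13), (14) and $a_r+c_r\le s_r/\rho$, we get
$$\|v\|\le2\kappa a_r+2c_r+2\kappa s_r+2\kappa\epsilon\le4\kappa s_r/\rho+2\kappa\epsilon .$$
Since $\|d_\perp(r+1)\|\le\omega\|v\|+2\epsilon$, it follows that $c_{r+1}\le5\kappa\omega s_r/\rho+6\kappa\epsilon$.

The hypothesis on $\omega$ says that $10\kappa^{3/2}\omega\le\rho^2$. Therefore
$$s_{r+1}\le\tfrac12\sqrt\theta\,s_r+12\kappa^{3/2}\sqrt{N\alpha}\;\theta^{(r+1)/2}.$$

**c. Conclusion.** Initially $d(0)=0$ and $\sum_i\|x^i(0)-W^*\|^2\le2V(0)$. Thus $s_0\le3\kappa^{3/2}\sqrt{2V(0)}$, and induction gives
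$$s_r\le\kappa^{3/2}\Big(3\sqrt{2V(0)}+24\sqrt{N\alpha}\Big)\theta^{r/2}.$$
Since $W=x-H^{-1}d$, for $r\ge1$ we have
$$\Big(\sum_i\|W^i(r)-W^*\|^2\Big)^{1/2}\le2\sqrt\kappa\,a_r+2c_r\le2\sqrt\kappa\,s_{r-1}+s_r .$$
Squaring and applying Cauchy–Schwarz proves the lemma, with constant $9(18+576)<5400$. ∎

For Remark 1, $\omega=\alpha=0$ implies that after each round all agents share $x$ and $d=\bar H(x-W^*)$. Then $\|W^i-W^*\|\le2\|d\|$. Also $4N\|d\|^2\le4\kappa s_{r-1}^2$, which is at most the right side of (7).

## E PROOFS OF LEMMA 4 AND THE COROLLARIES

**Lemma 4.** Concavity of $\log\det$ gives
$$\Gamma_t-\Gamma_s\le\operatorname{tr}\big(\bar H_s^{-1}(\bar H_t-\bar H_s)\big)\le\operatorname{tr}(\bar H_t-\bar H_s).$$
This is $O(t-s)$ in the standard regime.

The second claim is the classical one-sided maximal inequality. Take the largest $t\le T$ with $\nu_t>\lambda$, and choose $s<t$ with $\Gamma_t-\Gamma_s>\lambda(t-s)$. Repeat among the steps up to $s$. The resulting intervals $(s,t]$ are disjoint and cover every step with $\nu_t>\lambda$. Since $\Gamma$ is nondecreasing, their total length is at most $\Gamma_T/\lambda$. ∎

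**Corollary 1.** Set $\beta=1/(4T)$. Using $\kappa_T=O(T)$, choose $\omega$ with $C_0N\kappa_T^2\omega\le1/(4T)$. A gossip average then costs $O(\sqrt\chi\,\Lambda)$.

By Lemma 4, some $b=\Theta(\Lambda^2)$ ensures $C_0\nu_t\Lambda^2/b\le\min\{1/4,\nu_t/2\}$. Hence
$$\theta_t\le\min\{1/2,\ (\nu_t+1/T)/2\}.$$
Phase 1 takes $O(\Lambda^3)$ averages. By (7), Phase 2 needs $O(1+L/\log(1/\theta_t))$ rounds. Together with (5), this proves (a).

For (b), Lemma 4 with $\lambda=T^{-a/2}$ shows that $\theta_t\le T^{-a/2}$ at all but $T^{1-a/2}$ steps. Each such step needs $O(L/(a\log T))$ rounds. The exceptional steps add $O(LT^{-a/2})$ rounds to the average, and $T^{-a/2}\le2/(a\log T)$. ∎

**Corollary 2.** Take
$$b=\lfloor B/(8\Lambda)\rfloor,\qquad\beta=\nu/B,\qquad r=\lfloor\min\{B,K/D\}/20\rfloor .$$
By (5), both budgets are respected. Since $b\ge B/(16\Lambda)$, a sufficiently large $C$ in the hypothesis gives
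$$\theta_t\le(1+16C_0\Lambda^3)\,\nu/B\le\tfrac14\sqrt{\nu/B}. \tag{15}$$
Finally, $\Lambda>2$ implies $\min\{B,K/D\}\ge40$, so $r-1\ge\min\{B,K/D\}/60$. Apply (7). ∎

## F PROOF OF THEOREM 2

### F.1 A TWO-PLAYER PROBLEM

**Lemma 5.** Let $m\ge2$ divide $p$. Let $G_1,\dots,G_m$ be independent uniform matrices in $\mathbb F_2^{p\times p}$. Alice holds those of odd index and Bob those of even index. Set $z_0=e_1$ and $z_j=G_jz_{j-1}$.

Consider a deterministic protocol with $m-1$ rounds of simultaneous messages, whose transcript has entropy at most $E$. The player who does not hold $G_m$ guesses $z_m$ with probability at most $3m(1+mE/p)/p$.

*Proof.* Let $Z_j$ consist of $z_0,\dots,z_{j-1}$ and the messages of the first $j-1$ rounds. Each value of $Z_j$ imposes separate conditions on the two inputs. The inputs are therefore independent given $Z_j$. Put $h_j=p-\mathsf H(z_j\mid Z_j)$, so that $h_1=0$.

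Fix $j<m$. Write $G=G_{j+1}$, and let $X$ be the round-$j$ message of its holder. Given $Z_j$, the pair $(G,X)$ is independent of the other player's input, which determines $z_j$ and the other message. Thus
$$p-h_{j+1}=\mathsf H(Gz_j\mid Z_j,X,z_j).$$

Let $q=p/m$. Conditionally on $Z_j$, draw independent copies $v_1,\dots,v_q$ of $z_j$, independently of both inputs. Let $\varrho$ be their expected rank. Since $G$ is independent of $z_0,\dots,z_{j-1}$,
$$\mathsf H(G\mid Z_j,X,v_1,\dots,v_q)\ge p^2-E .$$
Revealing all the vectors $Gv_l$ leaves at most $p(p-\varrho)$ bits of entropy in $G$. By subadditivity,
$$q(p-h_{j+1})\ge p\varrho-E. \tag{16}$$

Let $\pi_l$ be the probability that $v_l$ lies in the span of its predecessors. Then
$$p-h_j=\mathsf H(v_l\mid Z_j,v_1,\dots,v_{l-1})\le1+\pi_lq+(1-\pi_l)p .$$
Hence $\pi_l\le(h_j+1)/(p-q)$. Substituting $\varrho=q-\sum_l\pi_l$ into (16) gives
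$$h_{j+1}\le\frac m{m-1}(h_j+1)+\frac{mE}p .$$
Because $(m/(m-1))^{m-1}<3$, we obtain $h_m+1\le3m(1+mE/p)$.

Given $Z_m$, the guess is independent of $z_m$. Fano's inequality bounds its success probability by $(h_m+1)/p$. ∎

### F.2 THE INSTANCE

Set
$$R=\min\Big\{2B,\Big\lceil\frac K{D-2}\Big\rceil\Big\},\quad m=R+1,\quad p=80Bwm^3,\quad n=(m+1)p,\quad\tau=\frac{\nu}{24n^2p}.$$

**Network.** Take a path with $D-1$ vertices, and call its endpoints hubs 1 and 2. Attach $hn$ leaves to each hub, where $h=\lceil D/n\rceil$. The diameter is $D$, and $N\le3hn$.

**Matrices.** Draw $G_1,\dots,G_m$ as in Lemma 5 and regard them as real zero-one matrices. Divide $\mathbb R^n$ into blocks $0,\dots,m$ of size $p$. Let $\mathcal G_1$ have $G_j$ in block position $(j,j-1)$ for odd $j$, and zeros elsewhere. Define $\mathcal G_2$ likewise for even $j$. Then $\|\mathcal G_o\|\le p$ for $o=1,2$, and $\mathcal G_1^\top\mathcal G_2=0$.

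With $c=(1-6\tau p)^{-1}\in[1,2]$, define
$$U=I-\tau(\mathcal G_1+\mathcal G_2),\qquad A_o=c\big[(I-\tau\mathcal G_o)^\top(I-\tau\mathcal G_o)-I+3\tau pI\big].$$
Direct expansion gives
$$\tau pI\preceq A_o\preceq12\tau pI,\qquad I+A_1+A_2=c\,U^\top U .$$

**Data.** Split the leaves of hub $o$ into $h$ groups of size $n$. At step $t$, each group receives the rows of $\sqrt{N/h}\,A_o^{1/2}$, one row per leaf. At hub 1, each group has label vector
$$c\tau\sqrt{N/h}\,A_1^{-1/2}e_1,$$
where $e_1$ is the first coordinate vector of block $0$. All other rows and labels are zero, including those before step $t$.

Each row has squared norm at most $36np\tau\le2/n$. Each label vector has squared norm at most $12n\tau/p\le1$. For invertible $\Omega\in\mathbb R^{n\times n}$, the RFF map $x\mapsto\sqrt{2/n}\cos(\Omega x+\phi)$ covers the cube $[-\sqrt{2/n},\sqrt{2/n}]^n$. All these rows are therefore RFF vectors. Moreover,
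$$\kappa_t\le3,\qquad\nu_t=\Gamma_t\le24\tau pn\le\nu,\qquad V_t(0)\le\sum_ig_t^i(0)\le N/2 .$$

**Solution.** The normal equation is $cU^\top UW_t^*=c\tau e_1$. Since $U^\top e_1=e_1$, we have $W_t^*=\tau U^{-1}e_1$. Its last block is
$$\tau^{m+1}G_m\cdots G_1e_1. \tag{17}$$

### F.3 REDUCTION

Fix the protocol's randomness. The communication before step $t$ is then independent of the matrices. Alice simulates hub 1 and its leaves, and Bob simulates hub 2 and its leaves. Either player can simulate the interior of the path from the hubs' broadcasts. They can exchange those broadcasts in two ways.

1. A broadcast of one hub can affect a broadcast of the other only after $D-2$ sub-iterations. One simultaneous round therefore simulates $D-2$ sub-iterations, and $\lceil K/(D-2)\rceil$ rounds suffice.
2. In each round, each player announces the time and content of its hub's next broadcast, or "none", assuming the other hub is silent after the last confirmed time. The earlier announcement is correct, and both are correct if they tie. Each round confirms a broadcast unless none remains, so $2B$ rounds suffice.

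The shorter simulation uses $R=m-1$ rounds. Its transcript has entropy at most
$$E=4B(nw+w)\le12Bwmp .$$
By Lemma 5, the probability that both players recover $z_m$ is at most $39Bwm^3/p<1/2$.

Now suppose that $\sum_i\|W_t^i-W_t^*\|^2<N\tau^{2m+2}/12$. Each player knows the outputs of at least $N/3$ leaves. The mean of those outputs is at distance less than $\tau^{m+1}/2$ from $W_t^*$. By (17), dividing its last block by $\tau^{m+1}$, rounding, and reducing modulo $2$ yields $z_m$.

Consequently, with probability at least $1/2$, the error is at least
$$N\tau^{2m+2}/12\ge\big(V_t(0)+N\big)\tau^{2m+2}/18 .$$
This holds for every value of the protocol's randomness.

Finally, $m\le3B$ gives $\tau\ge(\nu/(2Bw))^C$, and $R\le4\min\{B,K/D\}$. This proves (9). ∎

## G FINITE PRECISION

Use the assumptions of Remark 2 and the parameters $b,\beta,r$ from the proof of Corollary 2. Round every $\zeta^i$ and every released value to a grid of mesh
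$$\Delta=\frac{\beta^r}{100\sqrt{nN\Lambda}}.$$
Sums of grid vectors are computed exactly on the tree.

A rounded release has squared error at most $n\Delta^2\le\beta^r$. It therefore satisfies the only consequence of (2) used in App. D.

Rounding moves each $\psi^i$ by at most $\sqrt{nN}\,\Delta$. By the argument in App. C(c), it increases $\eta_t$ by at most $\sqrt{4\Lambda nN}\,\Delta\le\beta/50$. Lemma 3 then applies with $\theta=4\theta_t$, and (15) gives (8).

It remains to bound magnitudes. Both $V_t(0)$ and $N\|W_t^*\|^2$ are $O(NT)$. At every step covered by (8), the estimates of App. D bound $u$ and $v$ by a polynomial in $N$, $T$ and $1/\beta$.

Each coordinate of each $\zeta^i$ is conditionally a centered Gaussian of variance $O(T)$. By Chebyshev's inequality and a union bound, with probability at least $1-\delta$ all these coordinates are bounded by a polynomial in $nNTB/\delta$. Hence
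$$O\big(r\log(1/\beta)+\Lambda+\log(nB)\big)$$
bits per coordinate suffice, which is within the bound of Remark 2. ∎
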